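\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\alg}{\textsc{Decco}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Est}{\texttt{Estimate}}
\newcommand{\df}{\operatorname{def}}

\begin{document}

\title{Near-Optimal Clique Counting in Fully Dynamic Graph Streams\\ for Every Degree Predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the memory needed to estimate the number of $k$-cliques in one pass over a fully dynamic graph stream when \emph{predicted node degrees} are available. The answer is an explicit function of the predicted degree sequence, and it holds for every predictor and every fixed $k\ge3$. A single linear sketch attains it for all predictors. No algorithm does better, even if it is nonlinear and designed for the predictor at hand, up to $n^{o(1)}$ factors in the memory and in the number of cliques.

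For triangles we obtain the exact exponent of the memory for power-law degrees. We also show that a table of $\sqrt m$ degrees lets a one-pass algorithm count $T$ triangles among $m$ edges in $\tilde O(m^{3/2}/T)$ further bits, against $\Omega(\min\{m,m^3/T^2\})$ without predictions. The lower bound uses streams of $O(n^2)$ updates in which the graph is simple at all times.
\end{abstract}

\section{Introduction}

Counts of triangles and larger cliques are among the basic statistics of a network. When the network arrives as a stream of edge insertions and deletions, one would like to estimate them in one pass and with little memory. This is impossible in the worst case, because one edge may lie in all triangles and look like any other edge when it arrives~\cite{BOV}.

Predictions remove this obstacle. Chen et al.~\cite{Chen} assume an oracle that recognizes the edges lying in many triangles. Boldrin and Vandin~\cite{BV} observed that much cheaper information works in practice. Their algorithm \textsc{Tonic} ranks an edge by the smaller predicted degree of its endpoints, using a short table learned from an earlier snapshot. In their experiments, which include fully dynamic streams, this table is competitive with the exact oracle. Their analysis compares the variance of \textsc{Tonic} with that of one earlier algorithm, and they leave other uses of the degrees to future work.

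This raises the question of what the best use of degree predictions is, and how much memory it needs. A worst-case bound over all graphs with $m$ edges does not settle it, since a predictor is meant to adapt to the data. We answer the question separately for \emph{each} predictor.

\medskip\noindent\textit{Contributions.} From the predicted degrees we define a function $\Phi(T)$ of the number $T$ of $k$-cliques, and we show that it governs the space complexity of the problem.
\begin{itemize}
\item We give \alg\ (\emph{DE}gree-guided \emph{C}lique \emph{CO}unting), a linear sketch that attains $\Phi$ up to polylogarithmic factors (Theorem~\ref{thm:upper}). It works within a fixed memory budget, needs no estimate of $T$, and tolerates predictions that are too small by a given factor.
\item We prove that $\Phi$ is a lower bound for every predictor and every algorithm, up to $2^{O(\sqrt{\log n})}$ factors (Theorem~\ref{thm:lower}). To our knowledge, the special case of bounded degrees was previously known only through linear sketches~\cite{KKP}, which does not cover algorithms that rely on the graph being simple throughout the stream.
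\item We evaluate $\Phi$ for triangles, both for truncated degree tables like those of~\cite{BV} and for power laws (Corollaries~\ref{cor:table} and~\ref{cor:power}).
\end{itemize}

\section{Related Works}

Let $\Delta_E$ and $\Delta_V$ be the largest numbers of triangles on an edge and on a node. Kallaugher and Price~\cite{KP17} count triangles in fully dynamic streams in space $\tilde O(m(\Delta_E/T+\sqrt{\Delta_V}/T+T^{-2/3}))$. They prove instance optimality within a restricted class of sampling algorithms without predictions. Jayaram and Kallaugher~\cite{JK} remove the last term for insertion-only streams, and note that information on degrees can give further savings. In terms of $m$ and $T$ alone, one pass requires $\Omega(\min\{m,m^3/T^2\})$ bits~\cite{BFKP}. Space $\tilde O(m^{3/2}/T)$ was obtained in three passes with a degree oracle~\cite{MVV}, and later in three passes without one~\cite{FP}. With a heavy-edge oracle, Chen et al.~\cite{Chen} use $\tilde O(m/\sqrt T+\sqrt m)$ space in one insertion-only pass.

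The closest work is by Kallaugher, Kapralov and Price~\cite{KKP}. They determine the size of \emph{linear sketches} for counting any fixed subgraph in graphs of \emph{bounded degree}; for $k$-cliques it is $\tilde\Theta(m/T^{2/k})$. For cliques, we remove both restrictions. We borrow from them the sampling of nodes at role-dependent rates, the use of permuted instances with parity labels, and the separate treatment of instances in which the last player holds one edge of the pattern.

Our algorithm also uses priority sampling~\cite{DLT,AKO} and the idea of charging a clique to its node of least degree~\cite{CN}. Our lower bound inserts a dense random graph and deletes most of it, as Dark and Konrad~\cite{DK} do for matchings. It uses Ruzsa--Szemer\'edi graphs~\cite{RS}, which were brought to streaming in~\cite{GKK}, and parity gadgets in the style of~\cite{CFI}. Lemma~\ref{lem:tree} is in the spirit of information percolation~\cite{PW}. Lemma~\ref{lem:holder} is a multilevel relative of Finner's inequality~\cite{Fin} and of the weights lemma of~\cite{KKP}.

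\section{Preliminaries}

The node set is $V=[n]$. Each update of a \emph{fully dynamic stream} inserts an absent edge or deletes a present one. Let $G$ be the graph at the time of the query and $T(G)$ its number of $k$-cliques. Here $k\ge3$ is fixed, and all constants, denoted $C$, may depend on it. Given a threshold $T\ge1$, the task is to output $\hat T$ with
\begin{equation}\label{eq:task}
|\hat T-T(G)|\le\varepsilon\max\{T,T(G)\}.
\end{equation}
This is a $(1\pm\varepsilon)$-approximation whenever $T(G)\ge T$. Logarithms are in base $2$, and the powers of two are $1,2,4,\dots$

\subsection{Predictor}

A \emph{prediction} consists of a function $d:V\to[1,n]$, which the algorithm can evaluate, and a number $m\ge1$. The graph $G$ is \emph{$\eta$-consistent} if it has at most $\eta m$ edges and $\deg(v)\le\eta\,d(v)$ for all $v$. Nothing is assumed about the graph at earlier times. Since $d$ may overestimate, the model includes tables that store a few degrees and return a default value elsewhere. We write $N(D)=|\{v:d(v)\ge D\}|$. The space that stores $d$ is counted separately.

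\subsection{The Cost of a Prediction}

We order the nodes of a clique by predicted degree, and call the positions $1,\dots,k$ \emph{roles}. A \emph{profile} is a sequence $D_1\le\dots\le D_k$ of powers of two such that $N_i:=N(D_i)\ge k-i+1$ for all $i$. Up to a factor $2\eta$, the number of edges between roles $i$ and $j$ will be at most
\[
m_{ij}=\min\{m,\ N_iD_i,\ N_jD_j,\ N_iN_j\}.
\]
For a power of two $A$, put $b_1=A$ and $b_i=\max\{1,A/D_i\}$ for $i\ge2$. A vector $z\in[1,\infty)^k$ is \emph{admissible} for $A$ if $\prod_{j\ge i}z_j\le b_i$ for all $i$.

A \emph{shape} consists of a profile and powers of two $A,a_2,\dots,a_k$ such that, with $a_1=1$,
\begin{equation}\label{eq:shape}
a_i\le D_1,\qquad a_ib_i\le N_i,\qquad a_ib_ia_j\le m\quad(i<j).
\end{equation}
Its \emph{size} is $Aa_2\cdots a_k$, and its \emph{cost} is
\[
\min_{z\text{ admissible}}\ \max_{i<j}\ \frac{m_{ij}}{a_iz_i\,a_jz_j}.
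\]
We define $\Phi(T)$ as the maximum of $1$ and the costs of all shapes of size at least $T$. There are $O(\log^{2k}n)$ shapes, and the logarithm of each cost is the value of a linear program of constant size.

Informally, a shape describes $A$ nodes of role $1$, each of which extends to a clique with $a_i$ choices for role $i$. A node of role $i$ has only about $D_i$ neighbors, so the cliques must spread over at least $b_i$ groups of such nodes. Some clique then survives if role $i$ is sampled at rate $1/(a_iz_i)$, and the cost measures the edges that this sample stores.

\subsection{Sparse Recovery and Hashing}

An \emph{$s$-sparse recovery sketch}~\cite{CF} is a linear sketch of $s\log^{O(1)}n$ bits for a set of node pairs under insertions and deletions. It returns the set if the set has at most $s$ elements, and otherwise reports failure. Its error probability is $n^{-C}$.

Our hash functions are $C\log n$-wise independent, and independent of each other. A value in $(0,1]$ is a uniform multiple of $2^{-\lceil C\log n\rceil}$. We use the following bound~\cite{BR}: if $X$ is a sum of $t$-wise independent $[0,1]$-valued variables and $t\ge4$ is even, then
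\begin{equation}\label{eq:tail}
\Pr[\,|X-\E X|\ge a\,]\le 8\big((t\,\E X+t^2)/a^2\big)^{t/2}.
\end{equation}

\section{\alg: Counting Cliques with Degree Predictions}\label{sec:alg}

The best sampling rates depend on the shape, which is unknown, and different parts of a graph can have different shapes. \alg\ therefore colors the nodes of roles $2,\dots,k$ at random with $D_1$ colors, where $D_1$ is the \emph{minimum} degree in the profile. Once the colors are fixed, a node of role $1$ lies in few cliques. The right rates can then be found by guessing one number, the count of cliques with those colors. Nested priority sampling adds up these counts.

Let $\delta=\varepsilon/(8k)$, $\kappa=(C\eta\log n)^k$, $B=\lceil C\delta^{-2}\log n\rceil$ and $R=\lceil C\log n\rceil$. Let $\Lambda$ be the least power of two above $10k\kappa/\delta^2$. The following is done for each sequence $D_1\le\dots\le D_k\le n$ of powers of two.

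Let $V_i=\{v:D_i\le d(v)<2D_i\}$, and let $J$ be the set of tuples in $V_1\times\dots\times V_k$ that form cliques. For $i\ge2$ we draw a coloring $\chi_i:V\to[D_1]$ and priorities $U_i:[D_1]\times[2B]\to(0,1]$. For $i\ge1$ and $\rho\in[R]$ we draw $W_{i,\rho}:V\to(0,1]$. The \emph{samples} of role $i$ are
\[
S_i(r,y,z,\rho)=\{v\in V_i:\ U_i(\chi_i(v),r)\le1/y,\ \ W_{i,\rho}(v)\le\Lambda/z\},
\]
where $r\in[2B]$, $\rho\in[R]$, and $y,z\le n$ are powers of two. For role $1$ we omit the condition on $U$ and set $r=y=1$. For all $i<j$ and all samples $S$ of role $i$ and $S'$ of role $j$, \alg\ maintains an $s$-sparse recovery sketch of the adjacent pairs in $S\times S'$. It stores only these sketches and the hash functions.

For a color vector $c=(c_2,\dots,c_k)$, let $J_c=\{v\in J:\chi_i(v_i)=c_i\text{ for all }i\ge2\}$, and define
\[
X(c,z)=\operatorname*{median}_{\rho\in[R]}\ \frac{|\{v\in J_c:\ W_{i,\rho}(v_i)\le\Lambda/z_i\text{ for all }i\}|}{\prod_i\min\{1,\Lambda/z_i\}}.
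\]
For $r=(r_2,\dots,r_k)$, call $z$ \emph{readable at $(c,r)$} if there are powers of two $y_i\le 1/U_i(c_i,r_i)$ such that, for every $\rho$, all sketches among the samples $S_i(r_i,y_i,z_i,\rho)$ decode. In that case the decoded edges determine $X(c,z)$.

\begin{algorithm}[h]
\caption{\Est$(c,r)$, where $c=(c_2,\dots,c_i)$ and $r=(r_2,\dots,r_i)$}
\If{$i=k$}{
consider all $(A,z)$, made of powers of two up to $n$, with $z$ admissible for $A$ and readable at $(c,r)$\;
\Return the largest $X(c,z)$ among those with $X(c,z)\ge A/2$, or $0$ if there is none\;}
\For{each $(c',r')\in[D_1]\times[2B]$}{
compute $\Est\big((c,c'),(r,r')\big)\,/\,U_{i+1}(c',r')$, keeping the $B$ largest values\;}
\Return half of the $B$-th largest value\;
\end{algorithm}

The call with empty arguments ($i=1$) estimates $|J|$. A clique that appears in $J$ does so $\prod_D|\{i:D_i=D\}|!$ times. \alg\ divides by this number and sums over all sequences $D_1\le\dots\le D_k$.

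\subsection{Analysis}

We first bound the error and the memory of \alg, and then compare it with all other algorithms. The proofs are in Appendix~\ref{app}.

\subsubsection{Accuracy and Space Complexity}

\begin{theorem}\label{thm:upper}
Let $1/n\le\varepsilon\le1/2$ and $1\le\eta\le n$. There is $\lambda=(\eta\log n/\varepsilon)^{O(1)}$ such that \alg\ uses at most $\lambda s$ bits on every stream. For every prediction, every $\eta$-consistent $G$, and every $T$ with $s\ge\lambda\,\Phi(T/\lambda)$, its output satisfies~\eqref{eq:task} with probability at least $9/10$.
\end{theorem}

\subsubsection{Comparison with Arbitrary Algorithms}

\begin{theorem}\label{thm:lower}
Let $\eta_k=k^24^k$. There is $\gamma=2^{O(\sqrt{\log n})}$ such that the following holds for every prediction and every $T\ge1$. Suppose that a one-pass algorithm with $s\ge1$ bits distinguishes $T(G)=0$ from $T(G)\ge T$, with probability at least $2/3$, on all fully dynamic streams of length $O(n^2)$ that end in an $\eta_k$-consistent graph. Then $s\ge\Phi(\gamma T)/\gamma$. The algorithm may depend arbitrarily on the prediction and on $T$.
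\end{theorem}

Thus, for constants $\varepsilon\le1/3$ and $\eta\ge\eta_k$, the optimal memory for each prediction lies between
\[
\Phi(\gamma T)/\gamma\qquad\text{and}\qquad\lambda^2\,\Phi(T/\lambda).
\]
The slack in the argument matters only near values of $T$ where $\Phi$ drops abruptly, as it can when a profile ceases to accommodate $T$ cliques.

For example, if $d\equiv1$, $m=n$ and $T\le n/2$, then $a_i=1$ and $b_i=A$ for all $i$, so $\Phi(T)=\Theta(n/T^{2/k})$. This is the sketching bound of~\cite{KKP}. It is essential that the prediction concerns only the queried graph: if the degrees are bounded at \emph{all} times, triangles can be counted in $\tilde O(m/T)$ space~\cite{KP20}.

\subsection{Triangles with Simple Predictors}

For triangles, the minimization over $z$ can be solved explicitly.

\begin{proposition}\label{prop:tri}
For $k=3$, the cost of a shape of size $\tau$ is the largest of
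\[
\frac{m_{12}a_3}{\tau},\quad\frac{m_{13}a_2}{\tau},\quad\frac{m_{23}\min\{A,D_2\}}{\tau},\quad
\frac{\sqrt{m_{13}m_{23}\,a_2\min\{A,D_3\}}}{\tau},\quad\frac{(m_{12}m_{13}m_{23})^{1/3}}{\tau^{2/3}}.
\]
\end{proposition}

Consider first a table learned from a snapshot with $m$ edges. For $1\le\bar n\le\sqrt m$, store the degrees that exceed $D_0=2m/\bar n$; there are fewer than $\bar n$ of them. Predict $\min\{n,D_0\}$ for all other nodes. Theorem~\ref{thm:upper} applies to every later snapshot that exceeds these predictions by a factor at most $\eta$.

\begin{corollary}\label{cor:table}
For this predictor and $k=3$, $\Phi(T)=O(1+m^2/(\bar nT))$. The bound is tight when $n\ge2m$ and $m/\bar n\le T\le m\bar n/8$. In particular, $\sqrt m$ entries give $\Phi(T)=O(1+m^{3/2}/T)$.
\end{corollary}

Consider next a power law, where $d(v)=(n/v)^{1/\alpha}$ for a constant $1<\alpha<2$, and $m=n$.

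\begin{corollary}\label{cor:power}
Let $\varepsilon\le1/3$, $\eta\ge\eta_3$ and $0<\theta<3/(1+\alpha)$ be constants. The optimal memory for counting triangles with this predictor and $T=n^\theta$ is $n^{\varphi+o(1)}$, where
\[
\varphi=\max\Big\{\min\Big\{1-(\alpha-1)\theta,\ \frac3{1+\alpha}-\theta\Big\},\ \ 1-\frac{2\theta}3-\frac{\alpha-1}{2-\alpha}\max\{0,\theta-1\}\Big\}.
\]
\end{corollary}

For $\alpha=3/2$ and $T=n^{3/5}$ the memory is $n^{3/5+o(1)}$. An algorithm that knows the degree distribution, but not which node has which degree, needs $\Omega(n)$ bits here. Indeed, the hard instance of~\cite{BOV} can be taken to be a matching together with $T$ common neighbors of two nodes.

\section{Conclusion}

For every degree predictor, the function $\Phi$ gives the one-pass space complexity of clique counting in fully dynamic streams, up to subpolynomial slack, and one sketch attains it for all predictors. The result is asymptotic: the polylogarithmic factors in \alg\ are large, and we make no claim about its practical performance. The corresponding questions for insertion-only streams and for patterns other than cliques remain open.

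\appendix
\section{Proofs}\label{app}

\subsection{Accuracy and Space Complexity of \alg}

We prove Theorem~\ref{thm:upper}. The total number $Z$ of sketches is $(\eta\log n/\varepsilon)^{O(1)}$, and \Est\ keeps $B$ numbers per level of recursion. This gives the space bound. We assume that no sketch errs.

If $J=\emptyset$, the estimate is $0$. Otherwise $D_1,\dots,D_k$ is a profile, which we now fix. There are at most $L=(1+\log n)^k$ profiles. Let $f(c_2,\dots,c_i)$ be the number of tuples of $J$ with the given colors, so that $f()=|J|$ and $f(c)=|J_c|$ for a full vector $c$. Put $D'_1=1$ and $D'_i=D_i$ for $i\ge2$. Below, ``with high probability'' means $1-n^{-C}$.

\begin{lemma}\label{lem:cell}
With high probability, the following hold for every color vector $c$.
\begin{enumerate}
\item[(a)] Each node occupies role $i$ in at most $\kappa D'_i$ tuples of $J_c$.
\item[(b)] $|X(c,z)-f(c)|\le\delta\sqrt{Af(c)}$ for all $A\le n$ and all admissible $z$ made of powers of two.
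\end{enumerate}
\end{lemma}
\begin{proof}
A node of $V_1$ has at most $2\eta D_1$ neighbors. By~\eqref{eq:tail}, it has $O(\eta\log n)$ of each color under each $\chi_i$. This proves (a) for $i=1$. For $i\ge2$, first choose the node of role $1$ among at most $2\eta D_i$ neighbors.

For (b), fix the colorings and one $\rho$, and let $\zeta_i=\min\{1,\Lambda/z_i\}$. The ratio that defines $X$ has mean $f(c)$ and variance
\[
\sum_{v,v'\in J_c}\Big(\prod_{i:\,v_i=v'_i}\zeta_i^{-1}-1\Big).
\]
A term vanishes unless $v_i=v'_i$ and $\zeta_i<1$ for some $i$. For the least such $i$, the term is at most $\Lambda^{-1}\prod_{j\ge i}z_j\le b_i/\Lambda$. Moreover $b_i\ge z_i>1$, so $b_i=A/D'_i$. By (a), each $v$ has at most $\kappa D'_i$ such partners $v'$. The variance is therefore at most $k\kappa Af(c)/\Lambda\le\delta^2Af(c)/10$. Apply Chebyshev's inequality, take the median over $\rho$, and use a union bound.
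\end{proof}

If $X(c,z)\ge A/2$, then (b) forces $f(c)\ge A/4$, and hence $X(c,z)\le(1+2\delta)f(c)$. So every call with $i=k$ returns at most $(1+2\delta)f(c)$.

Now fix the colorings and a prefix $c=(c_2,\dots,c_i)$ with $i<k$ and $f(c)>0$. The number of pairs $(c',r')$ with
\[
U_{i+1}(c',r')\le(1\pm\delta)\,\frac{f(c,c')}{2f(c)}
\]
has mean within $\delta B/2$ of $(1\pm\delta)B$. By~\eqref{eq:tail}, with high probability and for all prefixes, it is at least $B$ for the plus sign and less than $B$ for the minus sign. This has two consequences for any $x>0$.
\begin{itemize}
\item If all recursive calls return at most $xf(c,c')$, the call returns at most $xf(c)/(1-\delta)$.
\item If all recursive calls with $U_{i+1}(c',r')\le f(c,c')/f(c)$ return at least $xf(c,c')$, the call returns at least $xf(c)/(1+\delta)$.
\end{itemize}
By the first, the estimate of $|J|$ is at most $(1+2\delta)(1-\delta)^{1-k}|J|\le(1+\varepsilon/2)|J|$.

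For a full vector $c$ with $f(c)>0$, let $x_1=1$ and $x_i=f(c_2,\dots,c_{i-1})/f(c_2,\dots,c_i)$ for $i\ge2$. Then $f(c)\prod_ix_i=|J|$. Call $(c,r)$ a \emph{witness} if $U_i(c_i,r_i)\le1/x_i$ for all $i\ge2$. By the second consequence, the estimate is at least $(1-\varepsilon/2)|J|$ provided that
\begin{equation}\label{eq:witness}
\Est(c,r)\ge(1-\delta)f(c)\quad\text{for every witness }(c,r).
\end{equation}

\begin{lemma}\label{lem:witness}
Let $M=200\eta k^2L(2B)^{k-1}$, and fix colorings that satisfy Lemma~\ref{lem:cell}(a). With probability at least $1-1/(100L)$, every witness has a shape with $a_i\le x_i$, $A\le f(c)$, and size at least $|J|/(\kappa(2M)^k)$.
\end{lemma}
\begin{proof}
Regard $V_1$ as having a single color. Let $n_i$ be the number of nodes of $V_i$ with color $c_i$. Let $e_{ij}$ be the number of adjacent pairs between these sets for roles $i$ and $j$.

Draw $c$ with probability $f(c)/|J|$. The conditional probability of $c_i$ given the earlier colors is $1/x_i$. Hence $\E[x_ig(c_i)\mid c_2,\dots,c_{i-1}]\le\sum_{c'}g(c')$ for every $g\ge0$. Applying this once or twice gives
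\[
\E x_i\le D_1,\qquad \E[x_in_i]\le N_i,\qquad \E[x_ix_je_{ij}]\le2\eta m.
\]
Call $c$ \emph{typical} if $x_i\le MD_1$, $x_in_i\le MN_i$ and $x_ix_je_{ij}\le Mm$ for all $i$ and all $j>i$. These are at most $k^2$ conditions, so $c$ is atypical with probability at most $2\eta k^2/M$. Over the priorities, a fixed $(c,r)$ is a witness with probability at most $\prod_ix_i^{-1}=f(c)/|J|$. The expected number of atypical witnesses is thus at most $(2B)^{k-1}\,2\eta k^2/M=1/(100L)$.

For typical $c$, obtain $a_i$ and $A$ by rounding $\max\{1,x_i/M\}$ and $\max\{1,f(c)/(\kappa M)\}$ down to powers of two. The size is then as claimed. Lemma~\ref{lem:cell}(a) gives $f(c)\le\kappa D'_in_i$ and $f(c)\le\kappa D'_ie_{ij}$. Therefore $b_i\le\max\{1,n_i/M\}$ and $b_i\le\max\{1,e_{ij}/M\}$. Since $x_i,n_i,e_{ij}\ge1$, we get $a_i\le D_1$ and
\[
a_ib_i\le\max\{1,x_in_i/M\}\le N_i,\qquad a_ib_ia_j\le\max\{1,x_ix_je_{ij}/M\}\le m.\qedhere
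\]
\end{proof}

By Markov's inequality, with probability at least $0.99$ every sketch holds at most $100Z$ times its expected number of pairs. Suppose that $|J|\ge\varepsilon T/(2L)$, and consider a witness. For large enough $\lambda$, its shape has size at least $T/\lambda$. Take an optimal $z$ for this shape, round it down to powers of two, and let $y_i=a_i\le x_i\le1/U_i(c_i,r_i)$. There are at most $2\eta m_{ij}$ adjacent pairs in $V_i\times V_j$. Each sketch with these parameters therefore has expected size at most
\[
2\eta m_{ij}\Lambda^2/(a_iz_ia_jz_j)\le8\eta\Lambda^2\,\Phi(T/\lambda).
\]
For $\lambda\ge800Z\eta\Lambda^2$ all of them decode, so $z$ is readable. Since $A\le f(c)$, Lemma~\ref{lem:cell}(b) gives $X(c,z)\ge(1-\delta)f(c)\ge A/2$. This proves~\eqref{eq:witness}.

These profiles contribute a total error of at most $\varepsilon T(G)/2$. Each other profile has an estimate in $[0,2|J|]$, so together they contribute at most $\varepsilon T/2$. The failure probabilities sum to less than $1/10$. \qed

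\subsection{A Dual Form of the Cost}

We write pairs of roles as $e=ij$ with $i<j$. Given $b_1\ge\dots\ge b_k\ge b_{k+1}=1$, let $t_i=b_i/b_{i+1}$. For weights $w_e\ge0$, let $p_i=\sum_{e\ni i}w_e$ and $P_i=\max_{j\le i}p_j$, with $P_0=0$.

\begin{lemma}\label{lem:dual}
For all $K_e>0$,
\[
\min_z\max_{e=ij}\frac{K_e}{z_iz_j}=\max_w\frac{\prod_eK_e^{w_e}}{\prod_it_i^{P_i}},
\]
where $z\in[1,\infty)^k$ satisfies $\prod_{j\ge i}z_j\le b_i$ for all $i$, and $w$ is a probability distribution on pairs.
\end{lemma}
\begin{proof}
Take logarithms and apply the minimax theorem. It remains to show that $\max_z\sum_ip_i\log z_i=\sum_iP_i\log t_i$. For every $z$,
\[
\sum_ip_i\log z_i\le\sum_i(P_i-P_{i-1})\sum_{j\ge i}\log z_j\le\sum_i(P_i-P_{i-1})\log b_i=\sum_iP_i\log t_i.
\]
Equality is attained by giving each factor $t_i$ to some $z_j$ with $j\le i$ and $p_j=P_i$.
\end{proof}

\subsection{Construction of the Hard Streams}

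This subsection and the next two prove Theorem~\ref{thm:lower}. We plant cliques along the paths of a tree and hide them among decoy edges. All planted cliques will be present or all absent, according to the parity of random labels.

By Behrend's theorem~\cite{Beh}, there is $\gamma_0=2^{O(\sqrt{\log n})}$ such that every $[u]$ with $u\le n$ has a subset of size at least $u/\gamma_0$ with no nontrivial three-term arithmetic progression. Let $\Gamma$ be the least power of two above a large constant multiple of $\gamma_0$, and let $\Phi_0=\Phi(\Gamma^kT)$. We show that $s\ge\Phi_0/(C\Gamma^2)$, which gives the theorem. We may assume $\Phi_0>\Gamma^2$.

\paragraph{Preparing the shape.} Take a shape of size at least $\Gamma^kT$ and cost $\Phi_0$. We modify it twice.

First, replace $A$ by $\max\{1,A/\Gamma\}$ and each $a_i$ by $\max\{1,a_i/\Gamma\}$. The size remains at least $T$, the cost does not decrease, and now $a_ib_i\le\max\{1,N_i/\Gamma\}$. Call role $i$ \emph{large} if $N_i\ge\Gamma$, and \emph{small} otherwise. Large roles precede small ones and satisfy $N_i\ge\Gamma a_ib_i$. Small roles have $a_i=b_i=1$.

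Second, redefine $a_1=A/b_2=\min\{A,D_2\}$ and $b_1=b_2$, so that $t_1=1$ and $a_1b_1$ is unchanged. If $z$ satisfies the new constraints, then $(a_1z_1,z_2,\dots,z_k)$ satisfies the old ones and has the same objective value. Hence the minimum in Lemma~\ref{lem:dual}, with $K_{ij}=m_{ij}/(a_ia_j)$, is at least $\Phi_0$. We also have $b_1\prod_ia_i\ge T$ and, for $i<j$,
\begin{equation}\label{eq:fit}
a_j\le D_i,\qquad a_ib_i/b_j\le D_j,\qquad a_ib_ia_j\le m.
\end{equation}
For $i=1$ the middle inequality reads $\min\{A,D_j\}\le D_j$. For $i\ge2$ it follows from $a_i\le D_i$ and $b_i/b_j\le D_j/D_i$.

\begin{lemma}\label{lem:weights}
There is a distribution $w$, with support $\mathcal E$, such that
\begin{equation}\label{eq:weights}
\prod_eK_e^{w_e}\ge\Phi_0\prod_it_i^{P_i},
\end{equation}
role $i$ is large for each $ij\in\mathcal E$, and one of the following holds.
\begin{enumerate}
\item[(A)] Some pair $e^*=ij\notin\mathcal E$ has $i\in\{1,2\}$ and role $i$ large.
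\item[(B)] $k=3$, $w$ is uniform, and $b_2>1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $g(w)=\sum_ew_e\log(K_e/\Phi_0)-\sum_iP_i\log t_i$ is homogeneous, so it suffices to find a suitable $w\ne0$ with $g(w)\ge0$. Start from the optimal $w$ of Lemma~\ref{lem:dual}. Removing from its support a pair with $K_e<\Phi_0$ strictly increases $g$, so $w$ stays nonzero. Afterwards every $ij\in\mathcal E$ has $N_i^2\ge K_{ij}>\Gamma^2$, so role $i$ is large, and so is role $1$. The remaining steps only shrink the support.

If $b_2=1$, all $t_i$ equal $1$. Keep one pair of $\mathcal E$, and let $e^*$ be another pair containing role $1$.

If $b_2>1$, roles $1$ and $2$ are large. Suppose that (A) fails. For $k\ge4$, add $x$ to $w_{13},w_{24}$ and subtract $x$ from $w_{14},w_{23}$. No $p_i$ changes, so $g$ is affine in $x$. Move in a direction in which $g$ does not decrease until one of the four weights vanishes; this gives (A). For $k=3$, write $w=w'+x\mathbf 1$ with $x=\min_ew_e$. All $p_i$ shift equally, so $g(w)=g(w')+xg(\mathbf 1)$. Either $g(\mathbf 1)\ge0$, which gives (B), or $g(w')>0$, which gives (A).
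\end{proof}

\paragraph{Decoy graphs.} The next lemma adapts the construction of~\cite{RS} to given degree bounds.

\begin{lemma}\label{lem:rs}
Let $n_L,n_R\le n$ and $d_L,d_R,t,\mu$ be positive integers with $\mu\ge t$. Suppose that $t=1$ or $\min\{n_L,n_R\}\ge12\gamma_0t$. There is a bipartite graph with sides of sizes $n_L,n_R$, and degrees at most $d_L,d_R$ respectively, whose edges split into $r\ge1$ induced matchings of size $t$, where
\[
\min\{n_Ld_L,\ n_Rd_R,\ n_Ln_R,\ \mu\}/(C\gamma_0)\ \le\ rt\ \le\ \mu.
\]
\end{lemma}
\begin{proof}
We first find a graph with $E_0\ge n_Ln_R/(144\gamma_0)$ edges, split into induced matchings of size at least $2(t-1)$. For $t=1$, take the complete bipartite graph. Otherwise let $h=\min\{n_L,n_R\}$ and $u=\lfloor h/3\rfloor$, and take a progression-free $S\subseteq[u]$ with $|S|\ge u/\gamma_0\ge2t$. On $[h]\times[h]$ take the disjoint matchings $\{(x+a,x+2a):a\in S\}$ for $x\in[u]$. They are induced, because an edge $(x+a,x+2a')$ requires $2a'-a\in S$, and hence $a=a'$. Split both sides into blocks of $h$ vertices, ignoring remainders, and put a copy on each pair of blocks.

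Keep each matching independently with probability $p=\frac18\min\{1,d_L/n_R,d_R/n_L\}$. Then delete all edges at vertices that exceed their degree bound. By Markov's inequality, a kept edge is deleted with probability at most $1/4$. Cut each matching into pieces of size $t$, discarding at most $t-1$ of its edges. In expectation at least $pE_0/4>0$ edges remain. Fix such an outcome, and keep at most $\lfloor\mu/t\rfloor$ pieces, as many as are available.
\end{proof}

\paragraph{Slots.} For $i=k,\dots,1$, choose unused nodes with $d(v)\ge D_i$: one node if role $i$ is small, and $\lfloor N_i/(2k)\rfloor$ nodes if it is large. This is possible because $N_1\ge\dots\ge N_k$ and $N_i\ge k-i+1$.

Each role has a set of \emph{states}, which are vectors over $\mathbb F_2$. For role $1$ they are the vectors $(g_2,\dots,g_k)$ with sum $0$. For a large role $i\ge2$ they are all vectors $(g_{i+1},\dots,g_k)$. A small role has only the zero vector. A \emph{slot} of role $i$ consists of $a_i$ nodes for each state. The chosen nodes provide $\nu_i\ge N_i/(Ca_i)$ disjoint slots for a large role, and one slot for a small role.

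\paragraph{Sites and links.} Take a tree with root at level $k+1$, in which each vertex of level $i+1$ has $t_i$ children. Its $b_i$ vertices of level $i$ are the \emph{tree sites} of role $i$. For every pair $ij$, join each tree site of role $i$ to its ancestor of role $j$ by a \emph{planted link}. Put
\[
\ell=b_i/b_j,\qquad t=b_j,\qquad d_L=D_i/a_j,\qquad d_R=D_j/(a_i\ell),\qquad\mu=\lfloor m/(a_ia_j\ell)\rfloor.
\]
By~\eqref{eq:fit}, $d_L,d_R\ge1$ and $\mu\ge t$.

For $e=ij\in\mathcal E$ we add decoys. Let $n_L=\lfloor\nu_i/(2k\ell)\rfloor$. Let $n_R=\lfloor\nu_j/k\rfloor$ if role $j$ is large, and $n_R=1$ otherwise. Then $n_L\ge\Gamma t/C$, and also $n_R\ge\Gamma t/C$ if $t>1$. So Lemma~\ref{lem:rs} applies and gives $r_e$ matchings. From $n_L\ge N_i/(Ca_i\ell)$ and $n_R\ge N_j/(C\Gamma a_j)$ we obtain
\begin{equation}\label{eq:decoys}
r_eb_i=r_et\ell\ge K_e/(C\Gamma^2).
\end{equation}
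Replace each left vertex by $2\ell$ copies with the same neighbors, grouped into $\ell$ pairs of \emph{twins}. Call the resulting graph $R_e$.

Let $\omega_e$ be a uniformly random choice of one of the $r_e$ matchings and of a bijection between its edges and the tree sites of role $j$. For each edge of the matching, identify its right end with the corresponding site $v$. Identify the $\ell$ first twins of its left end with the descendants of $v$ of role $i$. Identify all other vertices of $R_e$ with a fixed set of \emph{private sites}, used only by $e$. The edges of $R_e$ are the \emph{$e$-links}.

Since the matching is induced, the only links between tree sites are the planted ones. A private site has links to only one other role. Hence the sets of $k$ pairwise linked sites are exactly the $b_1$ paths of the tree from level $k$ to a leaf.

A large role has at most $b_i+(k-1)\nu_i/k\le\nu_i$ sites, and a small role has one. Let $\pi_i$ be a uniformly random injection from the sites of role $i$ to its slots. All $\pi_i$ and $\omega_e$ are independent. From now on a link also denotes the pair of slots that it occupies. The other pairs of slots are \emph{non-links}.

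\paragraph{Gadgets.} Consider slots of roles $i<j$, a node of state $g$ in the first, and a node of state $g'$ in the second. The \emph{gadget with label $x\in\mathbb F_2$} joins them if and only if
\[
g_j=x\quad(\text{for }i\ge2),\qquad\qquad g_j=x+\textstyle\sum_lg'_l\quad(\text{for }i=1).
\]
The final graph has one gadget on each link, with label $0$ whenever role $i$ is small. On a path with labels $x_{ij}$, a clique must use the state $(x_{ij})_{j>i}$ in each role $i\ge2$. In role $1$ it must use $g_j=x_{1j}+\sum_{l>j}x_{jl}$, which is a state exactly when the labels sum to $0$. So the path carries $\prod_ia_i$ cliques if its labels sum to $0$, and none otherwise.

For each pair $ij$ there are at most $2\ell\mu$ links. At most $d_L$ of them meet a site of role $i$, and at most $2\ell d_R$ meet a site of role $j$. A slot of role $i$ has at most $2^ka_i$ nodes. The pair therefore contributes at most $2\cdot4^km$ edges, and degrees at most $2^kD_i$ and $2^{k+1}D_j$. The final graph is $\eta_k$-consistent.

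\paragraph{The stream.} There is one \emph{insertion phase} for each $e=ij\in\mathcal E$. It inserts a gadget on \emph{every} pair of slots of roles $i$ and $j$, with labels given by an array $X_e$. A \emph{last phase} deletes the gadgets on non-links, and inserts gadgets on the planted links of the pairs outside $\mathcal E$. This is a fully dynamic stream of length $O(n^2)$. By averaging we may fix the coins of the algorithm. Let $\Pi$ be the list of its memory states after the insertion phases.

\subsection{Lower Bound in Case (A)}

Let the arrays $X_e$ be uniform and independent of everything else, and let $\xi$ be a uniform bit. Pairs outside $\mathcal E\cup\{e^*\}$ get label $0$. Since $b_1=b_2$, each path has its own $e^*$-link, which we label so that the path sums to $\xi$. Then $T(G)\ge T$ if $\xi=0$, and $T(G)=0$ if $\xi=1$. The output is a function of the \emph{view}, which consists of $\Pi,\pi,\omega$, the labels of the non-links, and the labels of $e^*$.

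For a bit $Y$, let $\psi(Y\mid W)=\E\big[\E[(-1)^Y\mid W]^2\big]$. It does not decrease when $W$ is refined. It is multiplicative over sums of bits from independent pairs $(Y,W)$. The standard bounds on binary entropy give
\begin{equation}\label{eq:bias}
\psi(Y\mid W)/2\le1-H(Y\mid W)\le\psi(Y\mid W).
\end{equation}

Fix a value of $\Pi$ and let $\sigma=\log(1/\Pr[\Pi])$. Given $\Pi$, the arrays are independent, and each is uniform on a set of density at least $2^{-\sigma}$. The distribution of $(\pi,\omega)$ is unchanged, because the insertion phases do not depend on it. All values of $\psi$ and $H$ below are taken with $\Pi,\pi,\omega$ fixed and conditioned on the labels of all non-links. They are thus functions of $(\pi,\omega)$.

For $e=ij\in\mathcal E$ and a tree site $u$ of role $i$, let $q_e(u)$ be the value of $\psi$ for the label of the planted $e$-link of $u$, given the labels of all other planted $e$-links. It depends only on $\pi_i,\pi_j,\omega_e$.

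\begin{lemma}\label{lem:link}
$\E[q_e(u)\mid\pi_j]$ is the same for all $u$ with a common ancestor of role $j$. Moreover, $\E q_e(u)$ is the same for all $u$, and is at most $C\Gamma^2\sigma/K_e$.
\end{lemma}
\begin{proof}
Two sites with a common ancestor of role $j$ have the same neighbors in $R_e$. Exchanging their slots preserves the set of $e$-links and the set of planted ones, which proves the first claim. The random bijection in $\omega_e$ then makes $\E q_e(u)$ independent of $u$.

For sets $I,I'$ of $e$-links, let $\df(I\mid I')=|I|-H(X_I\mid X_{I'})\ge0$. This quantity is superadditive in $I$ and nondecreasing in $I'$. For the set of all $e$-links it is at most $\sigma$.

Let $I$ be the set of planted $e$-links. For $f\in I$, let $f'$ be obtained by replacing the end of role $i$ by its twin, and let $I'=\{f':f\in I\}$. The embedding of $R_e$ into the slots is uniform and independent of $\omega_e$. Given this embedding, $I\cup I'$ is uniform among $r_e$ disjoint sets. Hence $\E\df(I\cup I')\le\sigma/r_e$. On the other hand,
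\[
\df(I\cup I')\ge\df(I'\mid I)\ge\sum_{f\in I}\df(f'\mid I\setminus f).
\]
Exchanging the slots of two twins preserves the set of $e$-links, exchanges $f$ with $f'$, and fixes $I\setminus f$. So $\E\df(f'\mid I\setminus f)=\E\df(f\mid I\setminus f)\ge\E q_e(u)/2$ by~\eqref{eq:bias}. Thus $\E q_e(u)\le2\sigma/(r_eb_i)$, and~\eqref{eq:decoys} applies.
\end{proof}

A tree site \emph{owns} the labels of the planted links to its ancestors, for pairs in $\mathcal E$. Let $y(u)$ be the sum of the labels owned by $u$. For a tree vertex $v$ and a leaf $x$ of its subtree, let $Y_v(x)$ be the sum of $y(u)$ along the path from $v$ to $x$, excluding $v$. The \emph{differences at $v$} are the bits $Y_v(x)+Y_v(x')$. Fix a leaf $x_v$ in each subtree, and define
\[
F(v)=\psi\big(Y_v(x_v)\ \big|\ \text{differences at $v$, labels owned by sites not strictly below }v\big).
\]
For a leaf, $F=1$. The labels of $e^*$ reveal exactly the differences at the root and the bit $Y_{\rm root}(x_{\rm root})+\xi$. So $F({\rm root})$ is the value of $\psi$ for $\xi$ given the view.

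\begin{lemma}\label{lem:tree}
For $v$ of level $i+1$,
\[
F(v)\le2\sum_{u\text{ child of }v}F(u)\prod_{j:\,ij\in\mathcal E}q_{ij}(u).
\]
\end{lemma}
\begin{proof}
Let $Z_u=y(u)+Y_u(x_u)$ for each child $u$, and let $Z$ be the vector of these bits. Let $W$ consist of the differences at every child and the labels owned by sites not strictly below $v$. The conditioning in $F(v)$ is equivalent to $W$ together with the $t_i-1$ bits $Z_u+Z_{u_1}$, where $u_1$ is a fixed child. Given these, $Y_v(x_v)$ and $Z_{u_1}$ determine each other. Their conditional entropy is at least $H(Z\mid W)-(t_i-1)$. By~\eqref{eq:bias} and the chain rule,
\[
F(v)/2\le t_i-H(Z\mid W)\le\sum_u\big(1-H(Z_u\mid Z_{-u},W)\big)\le\sum_u\psi(Z_u\mid Z_{-u},W).
\]
In the term of $u$, refine the conditioning to the differences at $u$ and all labels owned outside the subtree of $u$. Now $Z_u$ is the sum of one entry from each array $X_{ij}$ and of $Y_u(x_u)$. This last bit and the differences at $u$ involve only arrays $X_{i'j}$ with $i'<i$. The arrays are independent, so $\psi$ factors as $F(u)\prod_jq_{ij}(u)$.
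\end{proof}

\begin{lemma}\label{lem:holder}
$\E F({\rm root})\le2^k\prod_it_i^{P_i}\prod_{e\in\mathcal E}(\E q_e)^{w_e}$.
\end{lemma}
\begin{proof}
For $v$ of level $l$, let $\bar F(v)=\E[F(v)\mid\pi_l,\dots,\pi_k]$. For $e\in\mathcal E$ with $\min e\le l$, let $Q_e(v)$ be the average of $\E[q_e(u)\mid\pi_l,\dots,\pi_k]$ over the sites $u$ of role $\min e$ in the subtree of $v$. Put $P_{k+1}=1\ge P_k$ and $0^0=1$. We prove by induction on $l$ that
\[
\bar F(v)^{P_l}\le M_l\prod_{e:\,\min e<l}Q_e(v)^{w_e},\qquad\text{where } M_l=\prod_{i<l}(2t_i)^{P_i}.
\]
The case $l=k+1$ gives the lemma, and the case $l=1$ is trivial.

Let $v$ have level $i+1$. If $P_i=0$, the right side is $1$, so assume $P_i>0$. Given $\pi_i,\dots,\pi_k$, the factors of each term in Lemma~\ref{lem:tree} are independent. Indeed, $q_{ij}(u)$ then depends only on $\omega_{ij}$, whereas $F(u)$ depends only on $\pi_1,\dots,\pi_{i-1}$ and the $\omega_e$ with $\min e<i$. Using the induction hypothesis, $Q_e\le1$ and $w_{ij}\le P_i$, we get
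\[
\bar F(v)\le2t_i\,\E_{u,\pi_i}\Big[\bar F(u)\prod_{j:\,ij\in\mathcal E}Q_{ij}(u)\Big]\le2t_iM_i^{1/P_i}\,\E_{u,\pi_i}\prod_{e:\,\min e\le i}Q_e(u)^{w_e/P_i},
\]
where $u$ is a uniform child of $v$. If $i\notin e$, Lemma~\ref{lem:link} gives $Q_e(u)=Q_e(v)$. The exponents of the other factors sum to $p_i/P_i\le1$. By H\"older's inequality, each of them can be replaced by its mean $Q_e(v)$. Raise the result to the power $P_i$, and use $\bar F(v)^{P_{i+1}}\le\bar F(v)^{P_i}$.
\end{proof}

Lemmas~\ref{lem:link} and~\ref{lem:holder}, together with~\eqref{eq:weights}, give $\E F({\rm root})\le C\Gamma^2\sigma/\Phi_0$. The average of $\sigma$ over $\Pi$ is $H(\Pi)\le k^2s$. The algorithm therefore guesses $\xi$ with probability at most $\frac12+\frac12\sqrt{C\Gamma^2s/\Phi_0}$. This forces $s\ge\Phi_0/(C\Gamma^2)$.

\subsection{Lower Bound in Case (B)}

Here no pair is left to fix the parities in the last phase, so we correlate the arrays and use a hybrid argument. Let $b=b_1=b_2>1$. Then~\eqref{eq:weights} reads $K_{12}K_{13}K_{23}\ge\Phi_0^3b^2$.

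For the pair $12$ we have $\ell=1$, $a_1=D_2$ and $d_R=1$. We replace $R_{12}$ by $g=\min\{n_L,n_R,2\mu\}\ge2b$ disjoint stars. Each has its center in role $1$ and has $h=\min\{d_L,\lfloor\min\{n_R,2\mu\}/g\rfloor\}$ leaves. The planted links are one edge in each of $b$ stars, and all other vertices are private sites. The bounds on sites, links and degrees still hold, and $gh\ge\frac12\min\{n_Ld_L,n_R,\mu\}\ge K_{12}/C$. We run the insertion phases in the order $13,23,12$.

Let $\mathcal H_x$ be the uniform distribution on the arrays, conditioned on the first $x$ paths summing to $0$ and the others to $1$. The algorithm distinguishes $\mathcal H_0$ from $\mathcal H_b$, so their views are at total variation distance at least $1/3$.

Fix $x$, and work under the even mixture of $\mathcal H_{x-1}$ and $\mathcal H_x$. Under this mixture $\pi,\omega,X_{13},X_{23}$ are independent and uniform. They determine $X_{12}$ on the other $b-1$ planted links, and the rest of $X_{12}$ is uniform. Add to the view all labels of the other paths. Given this view, the three arrays are independent. Let $\beta_e$ be the conditional mean of $(-1)^{\text{label}}$ on the $e$-link of path $x$. The distance between the views of $\mathcal H_{x-1}$ and $\mathcal H_x$ is then at most $\E|\beta_{12}\beta_{13}\beta_{23}|$.

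Let $\mathcal C$ consist of $\pi_3$ and the first two memory states. Given $\mathcal C$, the variables $\beta_{13}$ and $\beta_{23}$ are independent, since they are functions of $(X_{13},\pi_1,\omega_{13})$ and $(X_{23},\pi_2,\omega_{23})$ respectively. Lemma~\ref{lem:link}, applied to the first two states, gives $\E\beta_e^2\le C\Gamma^2s/K_e$ for $e\in\{13,23\}$.

To bound $\beta_{12}$, fix $X_{13},X_{23},\pi_3,\omega$ and the slots of the stars that contain the other planted links. This fixes $\mathcal C$ and the labels of those links. Fix also the set $I$ of pairs of slots occupied by the remaining stars, so that $|I|\ge gh/2$. The free entries of $X_{12}$ are uniform and determine the third memory state. Independently of them, the link of path $x$ is uniform in $I$. Given the labels of the non-links, the labels in $I$ are independent, so their mutual informations with that state sum to at most $s$. By~\eqref{eq:bias},
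\[
\E[\beta_{12}^2\mid\mathcal C]\le2s/|I|\le Cs/K_{12}.
\]
Two applications of the Cauchy--Schwarz inequality now give
\[
\E|\beta_{12}\beta_{13}\beta_{23}|\le\sqrt{\frac{Cs}{K_{12}}}\ \E\sqrt{\E[\beta_{13}^2\mid\mathcal C]\,\E[\beta_{23}^2\mid\mathcal C]}\le\frac{(C\Gamma^2s)^{3/2}}{\sqrt{K_{12}K_{13}K_{23}}}.
\]
Summing over the $b$ values of $x$ yields $1/3\le(C\Gamma^2s/\Phi_0)^{3/2}$. This completes the proof of Theorem~\ref{thm:lower}. \qed

\subsection{Triangles}

\begin{proof}[Proof of Proposition~\ref{prop:tri}]
Apply Lemma~\ref{lem:dual} with $K_{ij}=m_{ij}/(a_ia_j)$, $a_1=1$ and $b_1=A$. The logarithm of the dual objective is linear on each region where the order of the three weights is fixed. It is therefore maximized by a uniform distribution on one, two or three pairs. Single pairs give $K_{12}/b_1$, $K_{13}/b_1$ and $K_{23}/b_2$. The supports $\{12,13\}$ and $\{12,23\}$ give geometric means of these. The support $\{13,23\}$ gives $\sqrt{K_{13}K_{23}/(b_1b_3)}$, and full support gives $(K_{12}K_{13}K_{23}/b_1^2)^{1/3}$. Substitute $\tau=Aa_2a_3$ and $A/b_i=\min\{A,D_i\}$ for $i\ge2$.
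\end{proof}

Each of the first three terms has the form $m_{ij}y/\tau$ with $i<j$ and $y\le\min\{D_i,\tau\}$. We use this in both remaining proofs.

\begin{proof}[Proof of Corollary~\ref{cor:table}]
Note that $D_0\ge2\sqrt m$. If $D_i\le D_0$, then $m_{ij}y\le mD_0$. Otherwise $N_i\le2m/D_i$, so $m_{ij}y\le N_i^2D_i\le4m^2/D_0\le mD_0$. By~\eqref{eq:shape}, each of $Aa_2$, $Aa_3$ and $a_2a_3$ is at most $m$. Hence $\tau\le m^{3/2}$, and the last two terms are at most $m^{3/2}/\tau$. So every cost is at most $mD_0/\tau$.

For tightness, let $A$ and all $D_i$ equal $D_0$ rounded down to a power of two. Choose $a_2,a_3\le m/A$ with $T\le\tau\le2T$. Then $m_{23}=m$, and the third term is $\Omega(mD_0/T)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Here $N(D)=\lfloor nD^{-\alpha}\rfloor$. Let $D_*=n^{1/(1+\alpha)}$ and $D_T=\max\{1,T/n\}^{1/(2-\alpha)}$, and put
\[
E_1=n\min\{T,D_*\}^{2-\alpha}/T,\qquad E_2=nD_T^{1-\alpha}/T^{2/3}.
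\]
We show that $\Phi(T)=\Theta(E_1+E_2)$ for $4\le T=o(D_*^3)$. Since $\max\{E_1,E_2\}=n^\varphi$ and $\varphi$ is continuous in $\theta$, the corollary then follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}.

Consider a shape of size $\tau\ge T$. To bound the first four terms by $E_1$, it suffices to bound their numerators by $n\min\{\tau,D_*\}^{2-\alpha}$. For the first three,
\[
m_{ij}y\le\min\{ny^{2-\alpha},\,n^2y^{1-2\alpha}\}\le n\min\{y,D_*\}^{2-\alpha}.
\]
For the fourth, let $y=\min\{A,D_3\}$. The numerator is at most $nD_3^{1-\alpha}\sqrt{a_2y}\le n(a_2y)^{(2-\alpha)/2}\le n\tau^{2-\alpha}$. As $a_2\le\min\{D_1,N_1\}\le D_*$, it is also at most $nD_*^{2-\alpha}$ when $y\le D_*$. When $y>D_*$, use $y\le N_1\le na_2^{-\alpha}$ to bound it by $ny^{3/2-\alpha}(n/y)^{1/(2\alpha)}$. This expression decreases in $y$ and equals $nD_*^{2-\alpha}$ at $y=D_*$.

For the fifth term, $T\le N_1D_1^2$ forces $D_1\ge D_T$. So all $m_{ij}$ are at most $nD_T^{1-\alpha}$, and the term is at most $E_2$.

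Conversely, let all $D_i$ equal some $D\le D_*$. Then $m_{ij}=\Theta(nD^{1-\alpha})$, and all powers of two $A\le N(D)$ and $a_2,a_3\le D$ form a shape. With $A=D=\Theta(\min\{T,D_*\})$ and $T\le\tau\le2T$, the third term is $\Omega(E_1)$. With $D$ a large constant multiple of $D_T$ and $T\le\tau\le2T$, the fifth term is $\Omega(E_2)$.
\end{proof}

\end{document}
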